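# Spreading Points on a Cycle with a Single Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in sorted order on a line or a cycle, the points-spreading problem asks to make all pairwise distances at least $\delta$ while minimizing the largest movement. A cycle must have length $c\ge n\delta$ for a solution to exist. Li and Wang solved both versions in $O(n)$ time. We give a short, self-contained proof of their theorem. If the cycle is cut at a point that maximizes $x_i-ic/n$, where $x_i$ is the coordinate of the $i$-th point, then the greedy solution on the resulting line is already optimal on the cycle. The proof needs no second greedy round, no order-preservation lemma, and no general position assumption. For completeness, we also prove their linear bound for the facility-location movement problem on a line with sorted input.

## 1 Introduction

An instance of the *points-spreading* problem consists of a number $\delta\ge0$ and points $p_1,\dots,p_n$, which may coincide. In the *line version* the points are listed from left to right on a line. In the *cycle version* they are listed in cyclic order on a closed curve $C$ of length $c>0$, and distances are lengths of shortest arcs. A *configuration* assigns a new location to each point. It is *feasible* if every two points end up at distance at least $\delta$, and its *cost* is the largest distance moved by a point. We seek a feasible configuration of minimum cost. Throughout, $n\ge2$, and arithmetic operations and comparisons take constant time.

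Dumitrescu and Jiang [3] solved both versions by linear programming. The main result of Li and Wang [8] is that both can be solved in $O(n)$ time (their Theorems 4 and 12; all numbering refers to the conference version). Most of their work goes into the cycle. We reprove this result in full by reducing the cycle to one run of the line algorithm.

Li and Wang also give a linear-time algorithm for a separate problem, *facility-location movement* on a line. We include a short proof of that bound, but claim no new algorithm for it.

### 1.1 Related Work

The problem originates in the work of Demaine et al. [2] on movement minimization. Ghadiri and Yazdanbod [5] studied total movement on a line.

The closest earlier work is [8]. On the line, Li and Wang push the points greedily to the right and then shift them all back by half the largest push. On the cycle, they start at an arbitrary point, so the last point may come too close to the first or pass it. They repair this with a second round. Their analysis of the cycle takes five lemmas, two observations and two corollaries. It also uses the fact, taken from [3], that some optimal solution preserves the order of the points.

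In the opposite problem, consecutive points on a cycle must be *at most* a given distance apart. Chen et al. [1] solved it in linear time, and Li [7] recently gave a two-round algorithm in the style of [8]. Honorato-Droguett [6] gave linear-time transformations between the two problems. Combined with [1] or [7], these give another route to the cycle theorem, which again relies on order preservation.

Earlier proofs contain forerunners of our cut. Lemma 8 of [8] and Lemma 1 of [7] exhibit a point that stays fixed through both rounds. Claim 2 of [6] shows, by an exchange argument, that some optimal solution leaves a location of the cycle uncrossed. We instead choose the cut in advance, by a formula.

### 1.2 Our Approach

Our line algorithm and the quantity $w(i,j)$ below are those of Li and Wang. After $i\delta$ is subtracted from the $i$-th coordinate, the algorithm becomes the classical running-maximum solution of $L_\infty$ isotonic regression (see [10]). We prove its optimality by a packing bound that holds whatever the final order of the points.

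For the cycle we use two facts. First, wherever we cut, the line instance is a relaxation of the cycle instance. Second, with the right cut, the greedy solution of this relaxation fits back on the cycle. The cut is chosen by the standard argument for the cycle lemma [4, 9], also familiar from the puzzle about gas stations on a circular road. Our contribution is the observation that these two facts replace the whole two-round analysis.

Sections 2 and 3 treat the line and the cycle. Section 4, which is independent of them, treats facility location.

## 2 Spreading Points on a Line

Let $x_1\le\dots\le x_n$ be the coordinates of the points.

### 2.1 An Observation

For $i\le j$, put $w(i,j)=(j-i)\delta-(x_j-x_i)$.

**Lemma 1.** *For all $i\le j$, every feasible configuration has cost at least $w(i,j)/2$.*

**Proof.** If the cost is $d$, then $p_i,\dots,p_j$ all end up in $[x_i-d,\,x_j+d]$. In whatever order they lie, $j-i+1$ points that are pairwise at least $\delta$ apart span a length of at least $(j-i)\delta$. Hence $(j-i)\delta\le x_j-x_i+2d$. □

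### 2.2 Computing an Optimal Configuration

The *line algorithm* computes
$$z_1=x_1,\qquad z_j=\max\{x_j,\ z_{j-1}+\delta\}\quad(2\le j\le n),\qquad D=\max_j\,(z_j-x_j),$$
and moves each $p_j$ to $y_j=z_j-D/2$.

For each $j$, taking the largest $i\le j$ with $z_i=x_i$ shows that
$$z_j=x_i+(j-i)\delta\quad\text{for some } i\le j. \tag{1}$$

**Lemma 2.** *The configuration $y$ is feasible and optimal, and its cost is $D/2$.*

**Proof.** It is feasible because $y_j-y_{j-1}\ge\delta$. Its cost is at most $D/2$ because $0\le z_j-x_j\le D$. Applying (1) to an index $j$ with $z_j-x_j=D$ gives $D=w(i,j)$. By Lemma 1, no feasible configuration costs less than $D/2$. □

The algorithm takes constant time per point, so we obtain the first half of the result.

**Theorem 3.** *For $n$ points given in sorted order on a line, an optimal spreading can be computed in $O(n)$ time.*

## 3 Spreading Points on a Cycle

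A feasible configuration divides $C$ into $n$ arcs of length at least $\delta$. Thus there is no solution if $c<n\delta$, and from now on we assume $\delta\le c/n$.

We identify $C$ with the real numbers modulo $c$. The distance on $C$ between the locations represented by reals $a$ and $b$ is $\min_{m\in\mathbb Z}|a-b-mc|$, which is at most $|a-b|$. The input is represented by reals $x_1\le\dots\le x_n\le x_1+c$. We call the line instance with these coordinates the *unrolled instance*. It depends on which point is listed first.

### 3.1 Observations

**Lemma 4.** *If the cycle instance has a feasible configuration of cost $d$, then the unrolled instance has one of cost at most $d$.*

**Proof.** Represent the new location of each $p_i$ by a real number within $d$ of $x_i$. Any two of these numbers differ by at least their distance on $C$, which is at least $\delta$. □

The next lemma chooses the cut.

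**Lemma 5.** *In $O(n)$ time we can relabel the points cyclically, and choose their sorted coordinates, so that*
$$x_i\le x_1+(i-1)\,\frac cn\qquad(1\le i\le n). \tag{2}$$

**Proof.** Extend the coordinates to a nondecreasing sequence by $x_{i+n}=x_i+c$. The sequence $x_i-ic/n$ has period $n$, so it attains its maximum at some $t\in\{1,\dots,n\}$, which one scan finds. Then $x_{t+h}\le x_t+hc/n$ for all $h\ge0$. Rename $x_t,\dots,x_{t+n-1}$ as $x_1,\dots,x_n$. □

### 3.2 Computing an Optimal Configuration

Relabel the points as in Lemma 5, run the line algorithm on the unrolled instance, and move each $p_j$ to $y_j \bmod c$.

**Lemma 6.** *The resulting configuration is feasible and optimal on $C$.*

**Proof.** By (1), $z_n=x_i+(n-i)\delta$ for some $i$. Using $z_1=x_1$, then (2), and $\delta\le c/n$, we get
$$y_n-y_1=x_i-x_1+(n-i)\delta\ \le\ (i-1)\frac cn+(n-i)\frac cn\ =\ c-\frac cn\ \le\ c-\delta .$$
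Consequently, any two of the numbers $y_j$ differ by at least $\delta$ and at most $c-\delta$. Both arcs between the corresponding locations therefore have length at least $\delta$, so the configuration is feasible.

Its cost on $C$ is at most its cost $D/2$ on the line. By Lemmas 2 and 4, no feasible configuration on $C$ costs less. □

The relabeling and the line algorithm both take linear time, which completes the proof of the main result.

**Theorem 7.** *For $n$ points given in cyclic order on a cycle of length $c$, a feasible spreading exists if and only if $c\ge n\delta$. In that case an optimal one can be computed in $O(n)$ time.*

**Remark.** The cut does not depend on $\delta$. A single unrolled instance thus has the same optimal cost as the cycle for every $\delta\le c/n$. An arbitrary cut would not do. For $c=10$, $\delta=3$ and coordinates $(0,1,9)$, the line algorithm returns $(-1,2,8)$, which is infeasible on $C$. Lemma 5 instead selects $(9,10,11)$, and the output $(7,10,13)$ is optimal on $C$.

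## 4 Facility-Location Movement

Here $k\ge1$ servers and $n$ clients are given in sorted order on a line. Each client must end up at the same location as some server. Both kinds of points may move, and the cost is again the largest movement. We use the dynamic program of [3] and the monotone scan of [8], and justify the scan directly.

### 4.1 Preliminaries

Merge all points into a list $u_1\le\dots\le u_N$, where $N=n+k$, breaking ties arbitrarily. A *partition* splits the list into blocks of consecutive entries, each containing exactly one server. Its *width* is the largest distance between two points of the same block. The following reduction is essentially that of [3].

**Lemma 8.** *The optimal cost is half the minimum width of a partition.*

**Proof.** Moving each block to the midpoint of its two ends gives a solution whose cost is half the width.

Conversely, take a solution of cost $d$. Let $s_1\le\dots\le s_k$ be the initial server locations and $t_1\le\dots\le t_k$ the final ones, each in sorted order. At least $r$ servers end at or before $s_r+d$, and at least $k-r+1$ end at or after $s_r-d$. Hence $s_r$ lies in $J_r=[t_r-d,\,t_r+d]$.

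Every client initially lies in some $J_m$. If it follows $s_r$ in the list and $m\le r$, then it lies in $[s_r,\,t_m+d]\subseteq J_r$. Symmetrically, if it precedes $s_r$ and $m\ge r$, then it lies in $J_r$. So the clients before $s_1$ lie in $J_1$, and those after $s_k$ lie in $J_k$. Of the clients between $s_r$ and $s_{r+1}$, an initial run lies in $J_r$ and the rest lie in $J_{r+1}$. This gives a partition whose $r$-th block lies in $J_r$, so its width is at most $2d$. □

### 4.2 The Dynamic Program in Linear Time

Let $R_r$ be the range of indices that starts at the $r$-th server and stops just before the next server (or at $N$, if $r=k$). For $j\in R_r$, let $f(j)$ be the minimum width of a partition of $u_1,\dots,u_j$. On $R_1$ we have $f(j)=u_j-u_1$. For $j\in R_r$ with $r\ge2$, choosing the last block gives
$$f(j)=\min_{i\in R_{r-1}}h_j(i),\qquad\text{where } h_j(i)=\max\{f(i),\ u_j-u_{i+1}\}.$$
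These formulas show that $f$ is nondecreasing on each range.

To process $R_r$, place a pointer $i$ at the start of $R_{r-1}$ and take the indices $j\in R_r$ in increasing order. For each $j$, advance the pointer while $i+1\in R_{r-1}$ and $f(i+1)\le u_j-u_{i+1}$.

**Lemma 9.** *When the pointer stops at $i$ for an index $j$, we have $f(j)=h_j(i)$.*

**Proof.** If the pointer has passed from $\ell$ to $\ell+1$, for this or an earlier index, then $f(\ell+1)\le u_j-u_{\ell+1}$. Hence $h_j(\ell+1)\le u_j-u_{\ell+1}\le h_j(\ell)$, so no candidate before $i$ is better than $i$. If there is a candidate $\ell>i$, the stopping rule gives $f(i+1)>u_j-u_{i+1}$. By monotonicity, $h_j(\ell)\ge f(\ell)\ge f(i+1)\ge h_j(i)$. □

Processing $R_r$ takes $O(|R_{r-1}|+|R_r|)$ time. Tracing the stored pointer values back from $N$ recovers a partition of minimum width, and Lemma 8 turns it into an optimal solution.

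**Theorem 10.** *For $k\ge1$ servers and $n$ clients given in sorted order on a line, an optimal movement can be computed in $O(n+k)$ time.*
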